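\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ne}{N_\epsilon}

\begin{document}
\title{Sharp complexity bounds for unconstrained optimization methods based on probabilistic models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cartis and Scheinberg showed that a generic adaptive method, whose models are accurate with probability $p>1/2$, needs at most about $4pK/(2p-1)^2$ iterations in expectation. Here $K$ is the number of accurate steps of the right, unknown, size that suffice to solve the problem. We change only the step size update and dispense with any lower bound on the probability. If the $k$th model is accurate with conditional probability $p_k\ge0$, then the expected sum of the $p_k$ up to termination is at most $(1+o(1))K$. This covers line search for nonconvex and convex functions, and cubic regularization.

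A second update, which needs no tuning, takes $(1+o(1))K/p$ iterations for every unknown $p>0$ and also covers strongly convex functions. The leading constant $1$ is the best possible in the framework. For $p<1$ it cannot be attained by any update that looks only at which steps were accepted.
\end{abstract}

\section{Introduction}

This paper concerns the smooth problem
\[
\min_{x\in\mathbb{R}^n}f(x)
\]
when values of $f$ are exact but steps are computed from random models, which are sometimes accurate and otherwise arbitrary.

Cartis and Scheinberg \cite{CS}, following work on trust regions in \cite{BSV}, gave a common analysis of line search and cubic regularization in this setting. Their methods divide a step parameter by $\gamma\in(0,1)$ after an accepted step and multiply it by $\gamma$ after a rejected one. Suppose that $K$ accurate iterations at a suitable parameter $C$ exhaust the available progress, and that $C$ is $c$ reductions away from the initial parameter. Their main result \cite[Theorem 2.1]{CS} bounds the number $\Ne$ of iterations needed for accuracy $\epsilon$ by
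\begin{equation}\label{eq:CS}
\EE(\Ne)\le\frac{2p}{(2p-1)^2}\,(2K+c),
\end{equation}
provided that each model is accurate with conditional probability at least $p>1/2$.

Later work has admitted noisy function values \cite{BCS,PS} and has improved the dependence on $p$. Blanchet et al.\ \cite{BCMS} obtain a factor $p/(2p-1)$ under a hypothesis of expected decrease. Jin, Scheinberg and Xie \cite{JSX} prove exponential tail bounds beyond $(2K+c)/(2\hat p-1)$ iterations, for any $\hat p\in(1/2,p)$. Probabilities below $1/2$ are treated by Gratton et al.\ \cite{GRVZ15,GRVZ18} and by Scheinberg and Xie \cite{SX}, who use different factors for increasing and decreasing the parameter. These factors must be matched to $p$. Huang and Zhang \cite{HZ} show that direct search can fail to converge when they are not.

A method that knew $C$ would need about $K$ accurate models, however rarely they arrived. We show that, to leading order, the same is possible without knowing $C$. Our results differ from those above as follows.
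\begin{itemize}
\item Accuracy is required at a single unknown value of the step parameter. Its conditional probability $p_k$ may depend on the past, tend to zero, or vanish for long periods. Theorem \ref{th:one} and Corollary \ref{cor:one} give
\[
\EE\Big(\sum_{k<\Ne}p_k\Big)\le(1+o(1))K,
\]
with explicit error terms and an exponential tail. For strongly convex functions this result requires the optimal value of $f$.
\item If the $p_k$ are at least $p>0$, possibly only on average, then Theorem \ref{th:two} replaces \eqref{eq:CS} by
\[
\EE(\Ne)\le(1+o(1))\frac Kp+\widetilde O\Big(\frac{1+|c|}{p}\Big)
\]
in all the cases of \cite{CS}, where $\widetilde O$ hides logarithms of its argument. The update knows neither $p$, $\epsilon$, the optimal value, nor the class of $f$.
\item The leading terms are exact for the framework. The worst case of the classical update is larger by the factor $2p/(2p-1)$. Moreover, the threshold $1/2$ and the pole there are shared by all updates that use only acceptance and rejection, so our change of update is necessary (Section \ref{sec:sharp}).
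\end{itemize}

Our updates favor parameters that have recently produced decrease, and they borrow from learning theory. The first is a reinforcement scheme in the style of Cross \cite{Cross}, and the second is a discrete replicator dynamic; see \cite{BS} for the connection. Importance weights and logarithmic potentials come from the analysis of adversarial bandits \cite{ACFS}, mixing with a fixed distribution from \cite{ACFS,HW}, and interleaved learners for delayed feedback from \cite{WO}. Learning from observed progress is known to give optimal or nearly optimal leading constants for some evolutionary algorithms on benchmark functions \cite{DDY,LOW}, and step sizes are learned online from exact gradients in \cite{GCYU}. The difficulty in our setting is that progress has an unknown scale and, for convex functions, cannot be observed.

Section \ref{sec:gen} contains the general scheme, the two upper bounds and the lower bounds. Sections \ref{sec:ls} and \ref{sec:arc} apply them to line search and cubic regularization. Section \ref{sec:models} gives examples of admissible models.

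\section{A general scheme with random models and random step parameters}\label{sec:gen}

\subsection{The optimization scheme}

As in \cite{CS}, an iteration uses one model and one new value of $f$.

\begin{algorithm}[Generic framework]\label{alg:gen}\
\begin{description}
\item[Initialization.] Choose $x^0$, $\gamma,\theta\in(0,1)$, $\bar\alpha>0$ and a probability distribution $\pi^0$ on $\ZZ$. Repeat for $k=0,1,\dots$
\item[1. Draw a step parameter.] Draw $J_k$ from $\pi^k$ and put $\alpha_k=\gamma^{J_k}\bar\alpha$.
\item[2. Compute a step.] Obtain a random model $M_k$ and from it a step $s^k(\alpha_k)$.
\item[3. Test the step.] If it passes the sufficient decrease test with parameter $\theta$, call the iteration \emph{successful} and put $x^{k+1}=x^k+s^k(\alpha_k)$. If not, put $x^{k+1}=x^k$.
\item[4. Update the distribution.] Compute $\pi^{k+1}$ from the history.
\end{description}
\end{algorithm}

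In the \emph{classical update} of \cite{CS} each $\pi^k$ is a point mass and $J_0=0$. The index increases by one after a failure. It decreases by one after a success, unless $\alpha_k$ has reached a cap $\alpha_{\max}$, which we take to be a grid point or $+\infty$.

Our updates use a fixed positive distribution $\nu$ on $\ZZ$. For definiteness, let $\nu_j$ be proportional to $1/((|j|+2)\log^2(|j|+2))$. We write $e_j$ for the point mass at $j$.

\subsection{Probabilistic models}

Let $\FF_{k-1}$ be the history before $J_k$ is drawn, so that $x^k$ and $\pi^k$ are $\FF_{k-1}$-measurable. Each method has its own notion of a sufficiently accurate model. Let $I_k$ indicate that $M_k$ is sufficiently accurate, in which case iteration $k$ is \emph{true}; otherwise it is \emph{false}.

\begin{definition}\label{def:acc}
Fix $c\in\ZZ$ and put $Z_k=I_k\one\{J_k=c\}$. Iteration $k$ is a \emph{hit} if $Z_k=1$. The models are \emph{$(p_k)$-accurate at $c$} if the $p_k\in[0,1]$ are $\FF_{k-1}$-measurable and
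\begin{equation}\label{eq:acc}
\EE(Z_k\mid\FF_{k-1})\ge p_k\pi^k_c\qquad\text{for all }k.
\end{equation}
\end{definition}

Thus $p_k$ bounds from below the probability of a true iteration, given the past and given that the parameter drawn is $C=\gamma^c\bar\alpha$.

\subsection{Elements of the complexity analysis}

We use the hitting times $\Ne$, progress measures $F_k$ and bounds $F_\epsilon$ of \cite{CS}. In the table, $f_*$ is a lower bound on $f$ in case (N) and the minimum of $f$ otherwise.
\[
\begin{array}{llll}
\text{case}&\Ne\text{ is the first }k\text{ with}&F_k&F_\epsilon\\ \hline
\text{(N) nonconvex}&\|\nabla f(x^k)\|\le\epsilon&f(x^0)-f(x^k)&f(x^0)-f_*\\
\text{(C) convex}&f(x^k)-f_*\le\epsilon&1/(f(x^k)-f_*)&1/\epsilon\\
\text{(S) strongly convex}&f(x^k)-f_*\le\epsilon&-\log(f(x^k)-f_*)&\log(1/\epsilon)
\end{array}
\]
In each case $\{k<\Ne\}\in\FF_{k-1}$, and $F_k\le F_\epsilon$ for $k<\Ne$. We suppose that $\Ne\ge1$.

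\begin{assumption}\label{ass:main}
There are $c\in\ZZ$ and $h>0$ such that
\begin{itemize}
\item[(i)] the models are $(p_k)$-accurate at $c$;
\item[(ii)] $F_{k+1}\ge F_k+h$ whenever $k$ is a hit and $k+1<\Ne$;
\item[(iii)] $f(x^{k+1})\le f(x^k)$ for all $k$.
\end{itemize}
We put $K=(F_\epsilon-F_0)/h$.
\end{assumption}

For comparison, the hypotheses of \eqref{eq:CS}, apart from $p>1/2$, are the following. We call them the \emph{CS conditions}.
\begin{itemize}
\item Given the past and $\alpha_k$, iteration $k$ is true with probability at least $p$.
\item For $k<\Ne$, a true iteration with $\alpha_k\le C$ is successful.
\item The method is monotone. For $k<\Ne$, a true successful iteration increases $F_k$ by at least $\bar h(\alpha_k)$, where $\bar h$ is positive and nondecreasing.
\end{itemize}
They imply Assumption \ref{ass:main} with $p_k=p$ and $h=\bar h(C)$.

\subsection{Bounding the expected number of true iterations}

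The first update is driven by rewards $R_k\ge0$, normally a multiple of the observed decrease. An iteration with no decrease then leaves it unchanged.

\begin{algorithm}[Update by reinforcement]\label{alg:one}
Choose $\delta\in(0,1)$, let $\pi^0=\nu$, and put
\[
\pi^{k+1}=e^{-R_k}\pi^k+(1-e^{-R_k})\big((1-\delta)e_{J_k}+\delta\nu\big).
\]
\end{algorithm}

Let $\lambda=\delta\nu_c$ and $\Lambda=\log(1/\lambda)$. By induction $\pi_c^k\ge\lambda$, so $\ell_k=-\log\pi^k_c$ lies in $[0,\Lambda]$. Define
\[
E_k=R_k+\ell_k-\ell_{k+1}.
\]

\begin{lemma}\label{lem:step}
We have $E_k\ge0$. If $J_k=c$ and $vR_k\ge1$ for some $v>0$, then
\[
\frac1{\pi^k_c}\le\frac{vE_k}{1-\delta}+\frac{\min\{1,E_k\}}{\lambda}.
\]
\end{lemma}
\begin{proof}
The update gives
\[
e^{E_k}=1+(e^{R_k}-1)\frac{(1-\delta)\one\{J_k=c\}+\lambda}{\pi_c^k}\ge1.
\]
Under the further hypothesis, $e^{E_k}\ge1+y$ with $y=(1-\delta)/(v\pi^k_c)$. Hence $y\le(1+y)\log(1+y)\le(1+y)E_k$. Multiplying by $v/(1-\delta)$ and using $\pi_c^k\ge\lambda$, we get $1/\pi_c^k\le vE_k/(1-\delta)+E_k/\lambda$. This is the claim if $E_k\le1$. Otherwise the claim follows from $1/\pi_c^k\le1/\lambda$.
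\end{proof}

For a parameter $\eta>0$ we consider two choices of reward, each with a constant $B$. Only the rewards with $k+1<\Ne$ matter.
\begin{itemize}
\item[(a)] In any of the three cases, $R_k=\eta(F_{k+1}-F_k)$ and
\[
B=\frac1{1-\delta}\Big(K+\frac{\Lambda}{\eta h}\Big)+\frac{\eta hK+\Lambda+1}{\lambda}.
\]
\item[(b)] In case (C), $R_k=\eta(f(x^k)-f(x^{k+1}))$ and
\[
B=\frac1{1-\delta}\Big(K+\frac{\Lambda}{\eta h\epsilon^2}\Big)+\frac{2\sqrt{\eta/h}+\Lambda+2}{\lambda}.
\]
\end{itemize}
In case (N), reward (a) is given by the same formula as reward (b), and $f_*$ is not needed.

\begin{lemma}\label{lem:path}
Under Assumption \ref{ass:main}, with either reward, every realization satisfies
\[
\sum_{k<\Ne}\frac{Z_k}{\pi_c^k}\le B.
\]
\end{lemma}
\begin{proof}
Fix an integer $1\le t<\Ne$. For $k<t$, let $v_k=1/(\eta h)$ for (a) and $v_k=F_kF_{k+1}/(\eta h)$ for (b). In both cases $v_k$ is nondecreasing and
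\[
v_kR_k=(F_{k+1}-F_k)/h.
\]
Thus Lemma \ref{lem:step} applies with $v=v_k$ at each hit, and
\begin{equation}\label{eq:split}
\sum_{k<t}\frac{Z_k}{\pi_c^k}\le\frac1{1-\delta}\sum_{k<t}v_kE_k+\frac1\lambda\sum_{k<t}Z_k\min\{1,E_k\}.
\end{equation}
Summation by parts gives
\[
\sum_{k<t}v_kE_k=\frac{F_t-F_0}{h}+v_0\ell_0+\sum_{k=1}^{t-1}(v_k-v_{k-1})\ell_k-v_{t-1}\ell_t\le K+\Lambda v_{t-1},
\]
and for (b) we have $v_{t-1}\le1/(\eta h\epsilon^2)$.

For (a), the last sum in \eqref{eq:split} is at most $\sum_{k<t}E_k\le\eta hK+\Lambda$. For (b), put $\tau=\sqrt{\eta h}$. At most $1+\tau/h$ hits $k<t$ have $F_k<\tau$. The indices $k<t$ with $F_k\ge\tau$ form an interval, at the start of which $f-f_*\le1/\tau$. Over this interval the $E_k$ sum to at most $\eta/\tau+\Lambda$. So the last sum in \eqref{eq:split} is at most $2\sqrt{\eta/h}+\Lambda+1$.

If $\Ne=\infty$, let $t\to\infty$. Otherwise the only index not covered is $k=\Ne-1$, which contributes at most $1/\lambda$.
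\end{proof}

\begin{theorem}\label{th:one}
Let Assumption \ref{ass:main} hold and use Algorithm \ref{alg:one} with reward (a) or (b). Then $V=\sum_{k<\Ne}p_k$ satisfies
\[
\EE(V)\le B,\qquad P(V\ge y)\le\exp\Big(-\frac{\lambda(y-B)^2}{2y}\Big)\quad\text{for }y>B.
\]
In particular:
\begin{itemize}
\item[(i)] $\Ne$ is almost surely finite on the event $\{\sum_kp_k=\infty\}$;
\item[(ii)] if $p_k\ge p>0$ for all $k$, then $\EE(\Ne)\le B/p$;
\item[(iii)] if $P(I_k=1\mid\FF_{k-1},J_k)=p_k$, then the expected number of true iterations before $\Ne$ is at most $B$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $\pi_c^k$ and $\{k<\Ne\}$ are $\FF_{k-1}$-measurable, \eqref{eq:acc} and Lemma \ref{lem:path} give
\[
\EE(V)\le\sum_{k\ge0}\EE\big(\one\{k<\Ne\}Z_k/\pi_c^k\big)\le B.
\]
Statements (i)--(iii) follow at once. For the tail, let $0<a\le\lambda$ and $a'=a-a^2/(2\lambda)>0$. From $1-e^{-z}\ge z-z^2/2$ for $z\ge0$,
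\[
\EE\big(e^{-aZ_k/\pi_c^k}\mid\FF_{k-1}\big)\le1-p_k\pi_c^k\big(1-e^{-a/\pi_c^k}\big)\le e^{-a'p_k}.
\]
Therefore $\exp\sum_{k<\min\{t,\Ne\}}(a'p_k-aZ_k/\pi_c^k)$ is a supermartingale in $t$. Lemma \ref{lem:path} and monotone convergence yield $\EE(e^{a'V})\le e^{aB}$. Now apply Markov's inequality with $a=\lambda(y-B)/y$.
\end{proof}

One choice of the parameters, depending on $\epsilon$ alone, serves three of our applications.

\begin{corollary}\label{cor:one}
Let Assumption \ref{ass:main} hold with $c$ independent of $\epsilon\in(0,1)$, and take
\begin{equation}\label{eq:tune}
R_k=\epsilon^{-5/4}\big(f(x^k)-f(x^{k+1})\big),\qquad\delta=\epsilon^{1/8}.
\end{equation}
Suppose that either (N) holds with $h=O(\epsilon^{3/2})$, or (C) holds with $h$ independent of $\epsilon$. Then, as $\epsilon\to0$, uniformly over the sequences $(p_k)$,
\begin{equation}\label{eq:asym1}
\EE\Big(\sum_{k<\Ne}p_k\Big)\le\big(1+O(\epsilon^{1/8})\big)K.
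\end{equation}
\end{corollary}
\begin{proof}
Here $1/\lambda=O(\epsilon^{-1/8})$ and $\Lambda=O(\log(1/\epsilon))$. In case (N), $hK$ is a positive constant. Hence $\eta h/\lambda=O(\epsilon^{1/8})$, while $\Lambda/(\eta hK)$ and $(\Lambda+1)/(\lambda K)$ are $O(\epsilon)$. In case (C), $K$ has order $1/\epsilon$ and $B-K/(1-\delta)=O(\epsilon^{-3/4}\log(1/\epsilon))$.
\end{proof}

In case (S) with fixed $c$ and $h$, reward (a) with $\delta=(\log(1/\epsilon))^{-1/3}$ and $\eta=\delta^2$ likewise gives $B=(1+o(1))K$. That reward requires $f_*$. The next update requires neither $f_*$ nor $\epsilon$.

\subsection{Bounding the expected stopping time without tuning}

We now ask that accurate models arrive at a positive average rate.

\begin{assumption}\label{ass:rate}
There are constants $p\in(0,1]$ and $w\ge0$ such that, almost surely, $\sum_{i=k}^{k+t-1}p_i\ge pt-w$ for all $k\ge0$ and $t\ge1$.
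\end{assumption}

Under the CS conditions this holds with $w=0$. The idea of the update is to assign rewards in retrospect, with a later objective value standing in for $f_*$.

\begin{algorithm}[Update by delayed resampling]\label{alg:two}\
\begin{description}
\item[Schedule.] Divide the iterations into stages $s=2,3,\dots$ Stage $s$ has $s^2$ rounds, each round has $s^2$ blocks, and each block has $2^s$ iterations. The distribution $\pi^k$ is constant on each block. It equals $\nu$ throughout the first round of a stage and in the last block of every round.
\item[End of a round.] Let $\hat f$ be the current objective value. For each $i<s^2$, if $f$ decreased during block $i$ and exceeded $\hat f$ at the end of that block, put
\[
R_k=\log\frac{f(x^k)-\hat f}{f(x^{k+1})-\hat f},\qquad
\pi^{(i,+)}=\Big(1-\frac1s\Big)\frac{\sum_kR_ke_{J_k}}{\sum_kR_k}+\frac\nu s,
\]
where $k$ runs over block $i$. Otherwise put $\pi^{(i,+)}=\nu$. If the stage has another round, its block $i$ uses $\pi^{(i,+)}$.
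\end{description}
\end{algorithm}

In this subsection Assumptions \ref{ass:main} and \ref{ass:rate} hold, and all $O(\cdot)$ constants are absolute. Put
\[
q=\frac{1/\nu_c+w}{p}\ge1.
\]
Call stage $s$ \emph{regular} if $2^s\ge sq$ and each of its blocks satisfies
\begin{equation}\label{eq:reg}
H\ge(1-1/s)^2\,2^sp\,\pi_c,
\end{equation}
where $H$ is the number of hits in the block and $\pi$ is its distribution. Let $S$ be the last stage that is not regular, with $S=1$ if there is none. Let $T$ be the total number of iterations in stages $2,\dots,S+1$.

\begin{lemma}\label{lem:T}
$S$ is almost surely finite and $\EE(T)=O(q\log^8(2q))$.
\end{lemma}
\begin{proof}
Let $2^s\ge sq$, take a block of stage $s$, and condition on the history at its start. We have $w\le2^sp/s$ and $\pi_c\ge\nu_c/s$. So the sum of $p_k\pi_c$ over the block is at least
\[
m:=(1-1/s)2^sp\,\pi_c\ge\frac{2^s}{2sq}.
\]
With $a=1/s$, \eqref{eq:acc} gives $\EE(e^{-aZ_k}\mid\FF_{k-1})\le\exp(-(a-a^2/2)p_k\pi_c)$. The supermartingale argument used above yields $\EE(e^{-aH})\le\exp(-(a-a^2/2)m)$. Hence $P(H<(1-a)m)\le e^{-a^2m/2}$. A union bound over the blocks shows that
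\[
P(\text{stage $s$ is not regular})\le s^4\exp\Big(-\frac{2^s}{4s^3q}\Big).
\]
Let $s_0$ be the least integer $s\ge6$ with $2^s\ge8s^4q$. Then $s_0=O(\log(2q))$ and $2^{s_0}\le16s_0^4q$. As $2^s/s^4$ increases for $s\ge6$, the probability above is at most $s^4e^{-2s}$ for all $s\ge s_0$. Thus $S$ is finite by the Borel--Cantelli lemma. Since $T\le64S^42^S$,
\[
\EE(T)\le64s_0^42^{s_0}+64\sum_{s\ge s_0}s^82^se^{-2s}=O(q\log^8(2q)).\qedhere
\]
\end{proof}

The next lemma is the main step. It shows that replacing $f_*$ by $\hat f$ costs only a logarithm over a whole round.

\begin{lemma}\label{lem:round}
Consider a round of a stage $s\ge S+2$ and let $d=s^2$. Let its $i$th block be $k_{i-1}\le k<k_i$, with distribution $\pi^{(i)}$. If $k_d<\Ne$, then $U=(F_{k_d}-F_{k_0})/h$ satisfies
\[
\frac{U}{2^sp}\ge s^2-3s-4-2\log(1+U)-\sum_{i=1}^{d-1}\log\frac{\pi_c^{(i,+)}}{\pi_c^{(i)}}.
\]
\end{lemma}
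\begin{proof}
Let $H_i$ be the number of hits in block $i$ and $u_i=(F_{k_i}-F_{k_{i-1}})/h$. By \eqref{eq:reg} and Assumption \ref{ass:main}, $u_i\ge H_i\ge1$. So $f$ decreases in every block, and each $\pi^{(i,+)}$ is given by the displayed formula of Algorithm \ref{alg:two}. Stage $s-1$ is regular too and thus contains a hit. In case (C) this gives $F_{k_0}\ge h$.

Put $\hat F=F_{k_d}$. Writing $-\log(f-\hat f)$ as a function of the progress $F$, we find that $R_k=\int_{F_k}^{F_{k+1}}\psi(F)\,dF$, where $\psi(F)$ is
\[
\frac1{\hat F-F},\qquad\frac{\hat F}{F(\hat F-F)},\qquad\frac1{1-e^{F-\hat F}}
\]
in cases (N), (C) and (S), respectively. The derivatives of $\log\psi$ are
\[
\frac1{\hat F-F},\qquad\frac1{\hat F-F}-\frac1F,\qquad\frac1{e^{\hat F-F}-1}.
\]
In all three cases, therefore,
\[
|(\log\psi)'(F)|\le\frac1{\hat F-F}+\frac1{F-F_{k_0}+h}\qquad\text{for }F_{k_0}\le F<\hat F.
\]
For $i<d$, let $\omega_i$ be the integral of $|(\log\psi)'|$ over $[F_{k_{i-1}},F_{k_i}]$. Then
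\begin{equation}\label{eq:omega}
\sum_{i<d}\omega_i\le\log(U/u_d)+\log(1+U)\le2\log(1+U).
\end{equation}

On $[F_{k_{i-1}},F_{k_i}]$ we have $\min\psi\ge e^{-\omega_i}\max\psi$. Each hit of block $i$ earns at least $h\min\psi$, and the whole block earns at most $hu_i\max\psi$. With \eqref{eq:reg}, this gives
\[
\pi_c^{(i,+)}\ge\Big(1-\frac1s\Big)e^{-\omega_i}\frac{H_i}{u_i}\ge\Big(1-\frac1s\Big)^3e^{-\omega_i}\,\frac{2^sp}{u_i}\,\pi_c^{(i)}.
\]
Since $z\ge1+\log z$ and $\log(1-1/s)\ge-1/(s-1)$, it follows that
\[
\frac{u_i}{2^sp}\ge1-\frac3{s-1}-\omega_i-\log\frac{\pi_c^{(i,+)}}{\pi_c^{(i)}}.
\]
Sum over the $s^2-1$ indices $i<d$ and use \eqref{eq:omega}.
\end{proof}

\begin{lemma}\label{lem:stage}
Let $s\ge S+2$. Suppose that the first $r$ rounds of stage $s$ satisfy the hypothesis of Lemma \ref{lem:round}, with values $U_1,\dots,U_r$ of $U$. Then their total length satisfies
\[
rs^22^s\le\frac1p\sum_{l=1}^rU_l+10s^32^s.
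\]
\end{lemma}
\begin{proof}
The claim is clear if $\sum_lU_l\ge rs^22^s$. Otherwise, by concavity,
\[
\sum_l\log(1+U_l)\le r\log(1+s^22^s)\le2rs.
\]
Add the inequalities of Lemma \ref{lem:round}. For each $i$ the logarithms of the ratios telescope. As the first round uses $\nu$, their sum is at most $\log(1/\nu_c)\le\log q\le s$. Using $s\ge2$ and $r\le s^2$, we obtain
\[
\frac1{2^sp}\sum_lU_l\ge r(s^2-7s-4)-s^3\ge rs^2-10s^3.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:two}
Let Assumptions \ref{ass:main} and \ref{ass:rate} hold in any of the cases (N), (C), (S), and use Algorithm \ref{alg:two}. There is an absolute constant $\kappa_0$ such that
\[
\EE(\Ne)\le\frac Kp\Big(1+\frac{\kappa_0}{\log(2+K/p)}\Big)+\kappa_0\,q\log^8(2q),\qquad q=\frac{1/\nu_c+w}{p}.
\]
If the run, the indicators $I_k$ and the constants $c,p,w$ do not depend on $\epsilon$, and $K\to\infty$ as $\epsilon\to0$, then
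\begin{equation}\label{eq:asym2}
\EE(\Ne)\le(1+o(1))\frac Kp,\qquad\limsup_{\epsilon\to0}\frac{p\Ne}{K}\le1\quad\text{almost surely}.
\end{equation}
\end{theorem}
\begin{proof}
Put $A=T+K/p$; note that $T\ge64$. Let $t$ be an integer with $A\le t<\Ne$, and let $s\ge3$ be the stage containing iteration $t$. Apply Lemma \ref{lem:stage}, in each stage from $S+2$ to $s$, to the rounds contained in $\{0,\dots,t-1\}$. Their values of $U$ sum to at most $(F_t-F_0)/h\le K$. The unfinished round has at most $s^22^s$ iterations. Hence
\[
t\le T+\frac Kp+10\sum_{j\le s}j^32^j+s^22^s\le A+21s^32^s.
\]
The schedule gives $(s-1)^42^{s-1}\le t\le2s^42^s$, so $s^32^s=O(t/\log t)$. Thus $t\le A+O(t/\log t)$. This implies first $t=O(A)$ and then $t\le A+O(A/\log A)$. Consequently $\Ne$ is finite whenever $T$ is, and
\[
\Ne\le\frac Kp\Big(1+\frac{O(1)}{\log(2+K/p)}\Big)+O(T).
\]
Lemma \ref{lem:T} gives the bound in expectation. Under the last hypothesis $T$ does not depend on $\epsilon$, which gives \eqref{eq:asym2}.
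\end{proof}

\subsection{Sharpness of the bounds}\label{sec:sharp}

We now determine how much can be deduced from the hypotheses of the framework. An \emph{instance} is a random mechanism that answers each $\alpha_k$ with $I_k$, with success or failure, and with a value $F_{k+1}\ge F_k$, equal to $F_k$ after a failure. We normalize $F_0=0$ and $h=1$, let $K$ be a positive integer, and put $\Ne=\min\{k:F_k>K\}$. The lower bounds below concern such instances. They are not oracle lower bounds for a class of smooth functions.

We begin with the classical update. The counting in the upper bound is essentially that of \cite[Lemma 3.5]{JSX}.

\begin{lemma}\label{lem:classical}
Under the CS conditions with $p>1/2$ and $c\ge0$, the classical update satisfies $\EE(\Ne)\le(2K+c+1)/(2p-1)$. If $\alpha_{\max}=\infty$, some instance attains equality.
\end{lemma}
\begin{proof}
Let $Y_k=c-J_k$, and let $G_k$ indicate a true successful iteration with $Y_k\ge0$. Every other true iteration before $\Ne$ reduces $|Y_k|$ by one. Hence
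\begin{equation}\label{eq:walk}
2I_k-1\le|Y_k|-|Y_{k+1}|+2G_k.
\end{equation}
Put $W_t=\sum_{k<t}(2I_k-1)$. For $t<\Ne$ we have $\sum_{k<t}G_k\le K$, and so $W_t\le2K+c$. Therefore, for every $t$,
\[
(2p-1)\EE(\min\{t,\Ne\})\le\EE(W_{\min\{t,\Ne\}})\le2K+c+1.
\]
Let $t\to\infty$. For equality, let the $I_k$ be independent with mean $p$. Let false iterations succeed with no gain. Let true ones succeed, with gain $1$, exactly when $\alpha_k\le C$. Then $Y_k\ge0$, \eqref{eq:walk} is an equality, and $Y_{\Ne}=1$. So $W_{\Ne}=c-1+2(K+1)$, and Wald's identity completes the proof.
\end{proof}

\begin{theorem}\label{th:lower}
The following hold even for updates that know $K$ and the probabilities.
\begin{itemize}
\item[(i)] For each deterministic sequence $(p_k)$ there is an instance satisfying Assumption \ref{ass:main} on which every update behaves as follows. If $\sum_kp_k=\infty$, then $\EE(\sum_{k<\Ne}p_k)=K+1$. If $\sum_kp_k<\infty$ and all $p_k<1$, then $P(\Ne=\infty)>0$. For $p_k\equiv p$ the instance satisfies the CS conditions.
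\item[(ii)] For every update, $p\in(0,1]$ and integer $m\ge1$, some instance satisfying Assumption \ref{ass:main} with $p_k\equiv p$ and $1\le c\le m$ has $\EE(\Ne)\ge(K+m/2)/p$.
\item[(iii)] Suppose that an update uses only past successes and failures and its own randomness. For each $p\in(0,1]$ and integer $m\ge2$, some instance satisfying the CS conditions with $1\le c\le m$ has, as $K\to\infty$,
\[
\EE(\Ne)\ge\frac{1-m^{-1/2}-o(1)}{\max\{2p-1,0\}+3m^{-1/2}}\,K.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let the $I_k$ be independent with means $p_k$. Let true iterations succeed with gain $1$, and let false ones fail. If $\sum_kp_k=\infty$, then $\Ne<\infty$ almost surely, and $\EE(\sum_{k<\Ne}p_k)=\EE(\sum_{k<\Ne}I_k)=K+1$. In the other case, no iteration is true with probability $\prod_k(1-p_k)>0$.

(ii) Let the $I_k$ be independent with mean $p$, and let only hits succeed, with gain $1$. Draw $c$ uniformly from $\{1,\dots,m\}$. Up to its first hit, the update follows the sequence of indices it would produce if all iterations failed. That sequence is independent of $c$ and of the $I_k$. So the first hit occurs at any given iteration with probability at most $p/m$. The expected number of iterations up to and including it is at least $\sum_{t\ge0}\max\{1-tp/m,0\}\ge m/(2p)$. The remaining $K$ hits take at least $K/p$ iterations in expectation. Some $c$ does no better than the average.

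(iii) Put $\xi=m^{-1/2}$ and $b=\max\{2p-1,0\}$, and let $\zeta_k$ be independent and uniform on $[0,1]$. Iteration $k$ succeeds exactly when $\zeta_k\le p$. If $\alpha_k\le C$, it is true exactly when $\zeta_k\le p$. If $\alpha_k>C$, it is true exactly when $\zeta_k>1-p$. A true successful iteration gains $1$ if $\alpha_k\ge C$ and $\xi$ otherwise, and other iterations gain nothing. The CS conditions hold, and the law of $(\alpha_k)$ does not depend on $c$.

Let $t=\lfloor K/(b+3\xi)\rfloor$. Choose $c\in\{1,\dots,m\}$ so that the number $Q$ of $k<t$ with $\alpha_k=C$ has mean at most $t/m$. Let $Q'$ count the $k<t$ with $1-p<\zeta_k\le p$. Then $F_t\le Q+Q'+\xi t$. By Markov's inequality $P(Q>\xi t)\le\xi$, and by the law of large numbers $P(Q'>(b+\xi)t)=o(1)$. Outside these two events $F_t\le K$, so $\Ne>t$.
\end{proof}

\begin{remark}
By (i), the leading constant in \eqref{eq:asym1} and \eqref{eq:asym2} is exact, and the condition $\sum_kp_k=\infty$ cannot be dropped. By (ii), under Assumption \ref{ass:main} the additive term of Theorem \ref{th:two} with $w=0$ is optimal up to logarithms.

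Now let $m\to\infty$ in (iii). An update driven by acceptance alone can guarantee $\EE(\Ne)\le(A+o(1))K$, with $A$ independent of $c$, only if $p>1/2$ and $A\ge1/(2p-1)$. This applies also to unequal increase and decrease factors. It does not conflict with \cite{GRVZ15,GRVZ18,SX}, where the parameter is increased only after a test that certifies progress.
\end{remark}

\section{Application to line search}\label{sec:ls}

Let $f$ be bounded below by $f_*$ and have an $L$-Lipschitz gradient. In the line search of \cite{CS}, the model supplies a vector $g^k$, the step is $-\alpha_kg^k$, and the test is
\[
f(x^k-\alpha_kg^k)\le f(x^k)-\theta\alpha_k\|g^k\|^2.
\]
For a constant $\kappa>0$, the iteration is true if $\|g^k-\nabla f(x^k)\|\le\kappa\alpha_k\|g^k\|$.

\begin{assumption}\label{ass:ls}
The models are $(p_k)$-accurate at some $c$ with $C=\gamma^c\bar\alpha\le(1-\theta)/(L/2+\kappa)$.
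\end{assumption}

The following is \cite[Lemma 3.1]{CS}, used only at $\alpha_k=C$.

\begin{lemma}\label{lem:ls}
Every hit satisfies $f(x^k)-f(x^{k+1})\ge\beta\|\nabla f(x^k)\|^2$, where $\beta=\theta C/(1+\kappa C)^2$.
\end{lemma}
\begin{proof}
Smoothness and accuracy give
\[
f(x^k-Cg^k)\le f(x^k)-C\big(1-(\kappa+L/2)C\big)\|g^k\|^2\le f(x^k)-\theta C\|g^k\|^2.
\]
So the step is accepted. Also $\|\nabla f(x^k)\|\le(1+\kappa C)\|g^k\|$.
\end{proof}

In case (C) we assume that $f$ is convex and that $\{x:f(x)\le f(x^0)\}$ lies within distance $D$ of a minimizer. In case (S) we assume that $f$ is $\mu$-strongly convex. Then $2\mu\beta\le2L\theta C<4\theta(1-\theta)\le1$. Write $\Delta_k=f(x^k)-f_*$.

\begin{theorem}\label{th:ls}
Under Assumption \ref{ass:ls}, Assumption \ref{ass:main} holds with
\[
K=\frac{\Delta_0}{\beta\epsilon^2},\qquad K\le\frac{D^2}{\beta\epsilon},\qquad K=\frac{\log(\Delta_0/\epsilon)}{-\log(1-2\mu\beta)}
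\]
in cases (N), (C) and (S), respectively. Algorithm \ref{alg:one} with \eqref{eq:tune} satisfies \eqref{eq:asym1} in cases (N) and (C). Under Assumption \ref{ass:rate}, Algorithm \ref{alg:two} satisfies \eqref{eq:asym2} in all three cases.
\end{theorem}
\begin{proof}
The test makes the method monotone. Apply Lemma \ref{lem:ls} to a hit with $k+1<\Ne$. In case (N) we may take $h=\beta\epsilon^2$. In case (C), convexity gives $\|\nabla f(x^k)\|\ge\Delta_k/D$, whence
\[
\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^2}\ge\frac\beta{D^2}=:h.
\]
In case (S), $\|\nabla f(x^k)\|^2\ge2\mu\Delta_k$, so we may take $h=-\log(1-2\mu\beta)$. Now use Corollary \ref{cor:one} and Theorem \ref{th:two}.
\end{proof}

\begin{remark}
If the models are accurate with probability $p$ at every step size, we may take the largest admissible $C$. Then $1/\beta\le4(L/2+\kappa)/(\gamma\theta(1-\theta))$, and the factor $(1+\kappa\alpha_{\max})^2$ of \cite[Theorems 3.1--3.3]{CS} does not appear.
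\end{remark}

\section{Application to cubic regularization}\label{sec:arc}

Let $f$ be as in case (N) of Section \ref{sec:ls}, with an $L_H$-Lipschitz Hessian. With $\sigma_k=1/\alpha_k$, the model is
\[
m_k(s)=f(x^k)+s^Tg^k+\tfrac12s^Tb^ks+\tfrac13\sigma_k\|s\|^3.
\]
As in \cite{CS}, for some $\kappa_\theta\in(0,1)$ the step must satisfy
\[
-(s^k)^Tg^k=(s^k)^Tb^ks^k+\sigma_k\|s^k\|^3\ge0,\qquad
\|\nabla m_k(s^k)\|\le\kappa_\theta\min\{1,\|s^k\|\}\|g^k\|.
\]
It is accepted if $f(x^k)-f(x^k+s^k)\ge\theta(f(x^k)-m_k(s^k))$. The iteration is true if
\[
\|\nabla f(x^k)-g^k\|\le\kappa_g\|s^k\|^2,\qquad\|(\nabla^2f(x^k)-b^k)s^k\|\le\kappa_H\|s^k\|^2.
\]
Put $\kappa_s=2\kappa_g+\kappa_H+L+L_H$ and $\sigma_*=\kappa_s/(1-\theta/3)$. We quote three facts about a single iteration. They do not depend on how $\sigma_k$ was chosen.

\begin{lemma}[{\cite[Lemmas 4.1--4.3]{CS}}]\label{lem:arc}
A successful iteration decreases $f$ by at least $\theta\sigma_k\|s^k\|^3/6$. A true iteration with $\sigma_k\ge\sigma_*$ is successful. On a true iteration,
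\[
(1-\kappa_\theta)\|\nabla f(x^k+s^k)\|\le(\sigma_k+\kappa_s)\|s^k\|^2.
\]
\end{lemma}

\begin{theorem}
Let the models be $(p_k)$-accurate at some $c$ with $\sigma:=1/(\gamma^c\bar\alpha)\ge\sigma_*$. Then Assumption \ref{ass:main} holds in case (N) with
\[
K=\frac{12\sqrt{2\sigma}\,(f(x^0)-f_*)}{\theta(1-\kappa_\theta)^{3/2}\,\epsilon^{3/2}}.
\]
Algorithm \ref{alg:one} with \eqref{eq:tune} satisfies \eqref{eq:asym1}. Under Assumption \ref{ass:rate}, Algorithm \ref{alg:two} satisfies \eqref{eq:asym2}.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:arc}, the method is monotone and hits are successful. At a hit with $k+1<\Ne$ we have $\|\nabla f(x^k+s^k)\|>\epsilon$. Since $\kappa_s\le\sigma$, the decrease is at least
\[
h=\frac{\theta\sigma}6\Big(\frac{(1-\kappa_\theta)\epsilon}{2\sigma}\Big)^{3/2}.
\]
Corollary \ref{cor:one} and Theorem \ref{th:two} apply.
\end{proof}

\begin{remark}
Under the model assumption of \cite{CS} we may take $\sigma<\sigma_*/\gamma$. The factor $\sigma_*^{3/2}/\sigma_{\min}$ of \cite[Theorem 4.1]{CS}, where $\sigma_{\min}=1/\alpha_{\max}$, is then replaced by $\sqrt{\sigma_*/\gamma}$.
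\end{remark}

\section{Examples of random models}\label{sec:models}

\paragraph{Outages.} Suppose that an adversary, who knows the history but not $J_k$, decides whether the $k$th model will be exact or arbitrary. Including this decision in $\FF_{k-1}$, we have Definition \ref{def:acc} with $p_k\in\{0,1\}$. By \eqref{eq:asym1}, the expected number of exact models delivered before termination is at most $(1+o(1))K$, however long the outages last.

\paragraph{Declining reliability.} If $p_k=(k+1)^{-1/2}$, then no fixed $p>0$ is available. Here $\sum_{k<\Ne}p_k\ge2(\sqrt{\Ne+1}-1)$. In the setting of Corollary \ref{cor:one} we have $\lambda B\to\infty$. The tail bound of Theorem \ref{th:one} therefore gives $\Ne\le(1+o(1))K^2/4$ with probability tending to one.

\paragraph{Fixed relative accuracy.} Suppose that $\|g^k-\nabla f(x^k)\|\le\tau\|g^k\|$ with conditional probability at least $p_k$, whatever the step size, where $0<\tau<1-\theta$. Such estimates need not become more accurate as $\alpha_k\to0$; for $p>1/2$ they are discussed in \cite{JSX}. Assumption \ref{ass:ls} holds at any grid point $C\le2(1-\theta-\tau)/L$, with $\kappa=\tau/C$.

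\section{Conclusions}

In the framework of Cartis and Scheinberg, the condition $p>1/2$ and the growth of the bound near $1/2$ come from choosing step parameters by acceptance alone. Once the size of the decrease is used, ignorance of the right parameter costs nothing to leading order, and accurate models are needed at that parameter only.

Our bounds count iterations, not the cost of building models. The relative error terms have not been optimized, and the one in Theorem \ref{th:two} decays slowly, so we make no claim about the practical performance of Algorithm \ref{alg:two}. For strongly convex functions with unknown optimal value, we have obtained the constant $1$ only under Assumption \ref{ass:rate}.

\end{document}
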